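# Structural Controllability of Switched Linear Systems along a Clocked Switching Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known graph criteria for structural controllability of switched linear systems let the switching signal be designed for the system. This paper studies a signal that is fixed in advance and switches only at the ticks of a clock. The signal is assumed to be balanced (it tracks positive duty ratios with bounded error) or repetitive (all modes occur, and every block recurs with bounded gaps).

First, a sufficient graph condition for structural controllability along such a signal is given. For a balanced signal, it weights a set of edge colors by the dimension over $\mathbb Q$ of the span of their duty ratios. No larger integer weight is valid for all balanced signals with these ratios.

Second, the colored union graph criterion of Liu, Lin and Chen is shown to hold along the signal for all systems if and only if no nonzero integer combination of the times spent in the modes is bounded. For a balanced signal, this means that the duty ratios are rationally independent. In particular, with two modes the criterion holds along a sigma–delta signal with irrational duty ratio, and along every periodic signal it fails for some system.

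## 1. Introduction

A switched linear system can be controllable although none of its modes is. The rank test for this property is due to Sun, Ge and Lee (2002), and Xie and Wang (2003) showed that one suitably designed switching sequence suffices.

When only the zero patterns of the matrices are known, one asks for structural controllability in the sense of Lin (1974). Liu, Lin and Chen (2013) gave two criteria for it. The first is sufficient and uses the union of the graphs of the modes. The second is necessary and sufficient and uses the colored union graph, in which each edge remembers its mode. Zhang, Xia and Li (2025) found and repaired a gap in the sufficiency proof of the second criterion.

Later work has treated input selection (Pequito and Pappas, 2017), finite mode sequences with generic durations (Zhang, Xia and Wang, 2024), and shortest controllable sequences in discrete time (Mason and Girard, 2025). In these works the order of the modes or their durations can be chosen. Rank tests for a given periodic signal and known matrices go back to Ezzine and Haddad (1989).

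Often neither the order nor the durations can be chosen. The physical example in Liu, Lin and Chen (2013) is a converter driven by a pulse-width modulator, and a network with shared links follows a slot schedule. This leads to a question that does not seem to have been studied: *if the switching is supplied by a clock, how much of the information carried by the colors can still be used?*

The two criteria differ in one count. Suppose that a state vertex sends edges with colors in $J$ into a set of states. The union graph counts this vertex once, and the colored union graph counts it $|J|$ times. We show that, along a signal that tracks duty ratios $\alpha_1,\dots,\alpha_m$ with bounded error, it may be counted

$$\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\alpha_i:i\in J\}$$

times (Theorem 8). No larger integer count is valid for all such signals (Theorem 12). The two known counts are the extreme cases. We also determine exactly which balanced or repetitive signals preserve the colored criterion for all systems (Theorem 11). The condition in Theorem 8 is not necessary for an individual graph; see Section 3.4.

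The proofs use three ideas from elsewhere. Matroid methods for structured systems are developed in Murota (2000). The returns of a word to one of its blocks are a standard tool in symbolic dynamics; Berthé et al. (2024) use them to decide minimality of skew products with finite groups. The obstruction is expressed through the iterated integrals of Chen (1957).

Section 2 formulates the problem. Section 3 contains the results and examples, and Section 4 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Graph Theory Preliminaries

Let $M=\{1,\dots,m\}$ with $m\ge2$. For $i\in M$, let $A_i$ and $B_i$ be structured matrices of sizes $n\times n$ and $n\times r$. Each entry is a fixed zero or a free parameter, and all free parameters are independent. A *realization* assigns real values to them.

The *colored union graph* has a set $\mathcal X$ of $n$ state vertices and a set $\mathcal U$ of $r$ input vertices. It has an edge of color $i$ from $v$ to $x$ when the entry of $[A_i,B_i]$ in row $x$ and column $v$ is free. Forgetting the colors gives the *union graph*. A state vertex is *nonaccessible* if no directed path reaches it from $\mathcal U$.

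For $S\subseteq\mathcal X$, let $J(v,S)$ be the set of colors of the edges from $v$ into $S$.

**Definition 1.** The set $S$ is a *dilation* if fewer than $|S|$ vertices $v$ have $J(v,S)\ne\emptyset$. It is an *S-dilation* if $\sum_v|J(v,S)|<|S|$.

Two classical results will be used.

**Lemma 1** (Rado, 1942). *Finite sets of vectors $F_x$, $x\in\mathcal X$, have linearly independent representatives if and only if $\dim\operatorname{span}\bigcup_{x\in S}F_x\ge|S|$ for all $S\subseteq\mathcal X$.*

**Lemma 2** (Reinschke, 1988, Lemma 14.1). *If the graph of a structured pair $(A,B)$ has no nonaccessible vertex, then almost every realization satisfies $\operatorname{rank}[sI-A,\ B]=n$ for all complex $s\ne0$.*

### 2.2. Clocked Signals, Controllability and Structural Controllability

Consider the system

$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t).\tag{1}$$

A realization is *controllable* if any state can be steered to any other by a choice of both $\sigma$ and $u$. System (1) is *structurally controllable* if some realization is controllable. By the colored union graph criterion, this holds if and only if there is no nonaccessible vertex and no S-dilation.

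For $\gamma\in\mathbb R^m$, write $A(\gamma)=\sum_i\gamma_iA_i$.

**Definition 2.** Let $\Gamma$ be a subspace of $\mathbb R^m$. A realization is *$\Gamma$-controllable* if $W=0$ is the only subspace of row vectors such that

$$WB_i=0\quad(i\in M),\qquad WA(\gamma)\subseteq W\quad(\gamma\in\Gamma).\tag{2}$$

**Lemma 3** (Sun, Ge and Lee, 2002). *A realization is controllable if and only if it is $\mathbb R^m$-controllable.*

A *clocked signal* is an infinite word $\sigma_0\sigma_1\cdots$ over $M$, with $\sigma(t)=\sigma_k$ on the tick $[k,k+1)$. A *block* is a finite word of consecutive letters of $\sigma$. Using a clock period $h$ in place of $1$ amounts to replacing $(A_i,B_i)$ by $(hA_i,hB_i)$.

**Definition 3.** A realization is *controllable along $\sigma$* if there is $T$ such that any $x(0)$ can be steered to any $x(T)$ by a choice of $u$ alone. System (1) is *structurally controllable along $\sigma$* if some realization is controllable along $\sigma$.

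Let $K_i=[B_i,A_iB_i,\dots,A_i^{n-1}B_i]$. For a word $w=w_1\cdots w_L$, put

$$E_w(h)=e^{-hA_{w_1}}\cdots e^{-hA_{w_L}},\qquad C_w(h)=[K_{w_1},\ E_{w_1}K_{w_2},\ \dots,\ E_{w_1\cdots w_{L-1}}K_{w_L}].$$

Then

$$C_{vw}=[C_v,\ E_vC_w].\tag{3}$$

**Lemma 4.** *A realization is controllable along $\sigma$ with clock period $h>0$ if and only if $\operatorname{rank}C_w(h)=n$ for some block $w$ of $\sigma$.*

*Proof.* One tick of mode $i$ takes a reachable subspace $R$ to $e^{hA_i}R+\operatorname{Im}K_i$, and $\operatorname{Im}K_i$ is invariant under $e^{\pm hA_i}$. Hence the subspace reached from the origin along a prefix $w$ is $E_w^{-1}\operatorname{Im}C_w$. By (3), full rank for a block gives full rank for every prefix containing it. ∎

The minors of $C_w$ are analytic in the parameters. Thus, if one realization is controllable along $\sigma$, then almost every realization is.

Let $\tau_i(t)$ be the time spent in mode $i$ during $[0,t]$, and let $\tau=(\tau_1,\dots,\tau_m)$. Let $[w]\in\mathbb Z^m$ be the vector of letter counts of a word $w$.

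**Definition 4.** A clocked signal is *balanced with duty vector $\alpha$* if all $\alpha_i>0$ and $\tau(t)-t\alpha$ is bounded. It is *repetitive* if every mode occurs and every block recurs with bounded gaps. It is *regular* if it is balanced or repetitive.

A periodic clocked signal that uses all modes is both balanced and repetitive. Balanced signals need not have any recurrence, and they include randomly dithered schedules with bounded lag.

**Definition 5.** For a clocked signal $\sigma$, put

$$\Lambda=\{c\in\mathbb Z^m:\ c\cdot\tau(t)\text{ is bounded}\},\qquad \Gamma_\sigma=\Lambda^\perp\subseteq\mathbb R^m .$$

For $J\subseteq M$, let $\rho(J)$ be the dimension of the projection of $\Gamma_\sigma$ onto the coordinates in $J$.

**Remark 1.** If $\sigma$ is regular, every limit point of $\tau(k)/k$ has positive entries and lies in $\Gamma_\sigma$. Hence $1\le\rho(J)\le|J|$ for $J\neq\emptyset$.

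If $\sigma$ is balanced, then $\Lambda=\{c\in\mathbb Z^m:c\cdot\alpha=0\}$. The number $|J|-\rho(J)$ is then the dimension of the space of rational relations among the $\alpha_i$, $i\in J$. Therefore

$$\rho(J)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\alpha_i:i\in J\}.\tag{4}$$

## 3. Structural Controllability along Clocked Signals

### 3.1. A Criterion Based on $\sigma$-Dilations

**Definition 6.** A set $S\subseteq\mathcal X$ is a *$\sigma$-dilation* if

$$\sum_{v\in\mathcal X}\rho\big(J(v,S)\big)+\sum_{v\in\mathcal U}|J(v,S)|<|S|.\tag{5}$$

Input vertices keep all their colors, because the input may depend on the active mode.

We first relate controllability along $\sigma$ to $\Gamma_\sigma$-controllability. In the next two proofs, $h$ is an indeterminate and ranks are taken over the field $\mathbb R((h))$ of formal Laurent series.

**Lemma 5.** *Consider a $\Gamma$-controllable realization. Let $z$ be a prefix of a word $z'$, and let every mode occur in $z$. Suppose that the span of*

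$$\{[v]:\ vz\text{ is a prefix of }z'\}$$

*contains $\Gamma$. Then either $\operatorname{rank}C_z=n$ or $\operatorname{rank}C_{z'}>\operatorname{rank}C_z$.*

*Proof.* Suppose that the two ranks are equal. Then $C_z$ and $C_{z'}$ have the same left kernel $V$ over $\mathbb R((h))$.

Let $vz$ be a prefix of $z'$, and let $p\in V$. Then $pC_{vz}=0$, so $pE_vC_z=0$ by (3). Thus $VE_v\subseteq V$, and $V$ is invariant under

$$h^{-1}(I-E_v)=A([v])+O(h).$$

Let $W$ be the real subspace formed by the constant terms of those $p\in V$ whose entries are power series. It is invariant under each of these matrices $A([v])$, hence under $A(\gamma)$ for all $\gamma\in\Gamma$.

Every mode occurs in $z$, and all the matrices $E_w$ equal $I$ at $h=0$. Taking constant terms in $pC_z=0$ therefore gives $WB_i=0$ for all $i$. So $W$ satisfies (2), and $W=0$.

A nonzero element of $V$, multiplied by a suitable power of $h$, would give a nonzero element of $W$. Hence $V=0$. ∎

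**Lemma 6.** *Let $\sigma$ be regular. There is a block $w$ of $\sigma$, depending only on $\sigma$ and $n$, such that every $\Gamma_\sigma$-controllable realization has $\operatorname{rank}C_w(h)=n$ for all sufficiently small real $h>0$.*

*Proof.* Suppose first that $\sigma$ is repetitive. Let $z$ be a prefix, and let $\Gamma_z$ be the span of the vectors $\tau(k)$ over all positions $k$ at which $z$ occurs.

The space $\Gamma_z$ is spanned by integer vectors, so $\Gamma_z^\perp$ is too. If $c\in\Gamma_z^\perp$ is an integer vector, then $c\cdot\tau$ vanishes on a set with bounded gaps. It is therefore bounded, and $c\in\Lambda$. This proves $\Gamma_z\supseteq\Gamma_\sigma$.

Finitely many occurrences already span $\Gamma_z$. So, if $z$ contains every mode, some longer prefix $z'$ satisfies the hypothesis of Lemma 5. Repeating this step $n$ times gives a prefix $w$, independent of the realization, with $\operatorname{rank}C_w=n$ over $\mathbb R((h))$. Some $n\times n$ minor of $C_w(h)$ is then a nonzero entire function of $h$, and it has no zeros for small $h>0$.

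Now let $\sigma$ be balanced. By Birkhoff's recurrence theorem (see Furstenberg, 1981), there is an infinite word $\omega$ whose blocks all occur in $\sigma$ and recur in $\omega$ with bounded gaps. The vectors $[v]-|v|\alpha$ are bounded over all blocks $v$ of $\sigma$. Hence $\omega$ is balanced with the same duty vector. It is thus repetitive, and $\Gamma_\omega=\Gamma_\sigma$. Apply the first case to $\omega$. ∎

The next lemma obtains $\Gamma_\sigma$-controllability from the graph.

**Lemma 7.** *Let $\sigma$ be regular. If there is no nonaccessible vertex and no $\sigma$-dilation, then some realization is $\Gamma_\sigma$-controllable.*

*Proof.* Write $\Gamma=\Gamma_\sigma$. Fix $\alpha\in\Gamma$ with positive entries, and let $\ell_i\in\Gamma^*$ be the functional $\gamma\mapsto\gamma_i$.

*Step 1: choice of $n$ edges.* We attach to each edge a vector in $(\mathbb R^{\mathcal X}\otimes\Gamma^*)\oplus\mathbb R^{\mathcal U\times M}$. An edge of color $i$ leaving a state $v$ gets $e_v\otimes\ell_i$. An edge of color $i$ leaving an input $v$ gets the basis vector $e_{(v,i)}$.

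The vectors of the edges entering $S$ span a space whose dimension is the left side of (5). By Lemma 1, we can choose one edge entering each state $x$ so that the $n$ vectors are independent. Denote its tail by $\pi(x)$ and its color by $i(x)$.

Let $(A_i^0,B_i^0)$ be the realization with weight $1$ on the chosen edges and $0$ elsewhere. For a row vector $q$, the numbers

$$(qA^0(\gamma))_v=\sum_{\pi(x)=v}q_x\gamma_{i(x)},\qquad (qB_i^0)_v=\sum_{\pi(x)=v,\ i(x)=i}q_x$$

describe the linear combination of the chosen vectors with coefficients $q_x$. Independence therefore gives

$$qA^0(\gamma)=0\ \ (\gamma\in\Gamma)\quad\text{and}\quad qB_i^0=0\ \ (i\in M)\quad\Longrightarrow\quad q=0.\tag{6}$$

*Step 2: a limit.* Suppose that every realization has a nonzero subspace $W$ satisfying (2).

The pair $(A(\alpha),\sum_iB_i)$ ranges over all realizations of the union graph through a surjective linear map of the parameters. By Lemma 2, for almost all parameters this pair has no nonzero uncontrollable eigenvalue. Every eigenvalue of $A(\alpha)$ on $W$ is uncontrollable, so for these parameters $WA(\alpha)^n=0$.

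Take a sequence of such realizations converging to $(A_i^0,B_i^0)$. Along a subsequence, the subspaces $W$ have constant dimension and converge in the Grassmannian. The limit $W^0\ne0$ satisfies (2) for $(A_i^0,B_i^0)$, and

$$W^0A^0(\alpha)^n=0.\tag{7}$$

*Step 3: a contradiction.* Start with a nonzero $q\in W^0$ and apply (6) $n$ times. This gives $\gamma^1,\dots,\gamma^n\in\Gamma$ such that

$$q'=qA^0(\gamma^1)\cdots A^0(\gamma^n)$$

is a nonzero element of $W^0$.

The row $e_x^{\mathsf T}A^0(\gamma)$ equals $\gamma_{i(x)}e_{\pi(x)}^{\mathsf T}$ if $\pi(x)$ is a state, and is zero otherwise. So every vertex in the support of $q'$ has the form $\pi^n(x)$, where $x,\pi(x),\dots,\pi^n(x)$ are all states. Two of these $n+1$ states coincide, so $\pi^n(x)$ lies on a cycle of $\pi$.

On row vectors supported on the cycles of $\pi$, the matrix $A^0(\alpha)$ acts as a permutation with positive weights. Hence $q'A^0(\alpha)^n\ne0$, which contradicts (7). ∎

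**Theorem 8.** *Let $\sigma$ be a regular clocked signal. System (1) is structurally controllable along $\sigma$ if its colored union graph satisfies:*

*i) there is no nonaccessible vertex;*

*ii) there is no $\sigma$-dilation.*

*The time needed can be bounded in terms of $\sigma$ and $n$ alone.*

*Proof.* Lemma 7 gives a $\Gamma_\sigma$-controllable realization $(A_i,B_i)$. By Lemmas 6 and 4, the realization $(hA_i,hB_i)$ is controllable along $\sigma$ for small $h>0$. The time needed is at most the end of the first occurrence of the block in Lemma 6. ∎

By Remark 1, every $\sigma$-dilation is a dilation. The union graph criterion is therefore valid along every regular signal. At the other extreme, if $\Lambda=0$, then the $\sigma$-dilations are exactly the S-dilations.

### 3.2. Signals That Preserve the Colored Union Graph Criterion

We now show that the colored criterion fails whenever $\Lambda\neq0$. Let $\mathcal T_d$ be the *complete colored tree* of depth $d$. Its input vertex is the empty word $\emptyset$, and its state vertices are the words of lengths $1,\dots,d$. There is an edge of color $i$ from $v$ to $vi$.

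This tree has no nonaccessible vertex and no S-dilation. With unit weights it is controllable, since $A_{w_k}\cdots A_{w_2}B_{w_1}=e_w$ for every state $w=w_1\cdots w_k$.

Let $\chi_i$ be the indicator function of $\{t:\sigma(t)=i\}$. Define the iterated integrals

$$I_\emptyset=1,\qquad I_{iw}(t)=\int_0^t\chi_i(s)I_w(s)\,ds .$$

**Lemma 9.** *If the functions $I_w$, $|w|\le d$, are linearly dependent on $[0,\infty)$, then no realization of $\mathcal T_d$ is controllable along $\sigma$.*

*Proof.* A zero weight disconnects a subtree from the input. If all weights are nonzero, rescaling the states makes them all equal to $1$. So assume that $\dot x_{vi}=\chi_ix_v$, where $x_\emptyset=u$.

Let $\sum_wp_wI_w=0$ be a nontrivial relation, with $p_w=0$ for $|w|>d$. Evaluation at $t=0$ gives $p_\emptyset=0$. Put

$$q_v(t)=(-1)^{|v|}\sum_wp_{vw}I_w(t).$$

Then $\dot q_v=-\sum_i\chi_iq_{vi}$ almost everywhere, and $q_\emptyset\equiv0$. For any input,

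$$\frac{d}{dt}\sum_{v\neq\emptyset}q_vx_v=u\sum_i\chi_iq_i=-u\,\dot q_\emptyset=0 .$$

At $t=0$ this conserved quantity is the nonzero linear form $\sum_{v\ne\emptyset}(-1)^{|v|}p_vx_v$. An initial state on which it does not vanish can never be steered to the origin. ∎

**Lemma 10.** *If a clocked signal has $\Lambda\ne0$, then the functions $I_w$ are linearly dependent.*

*Proof.* Take a nonzero $c\in\Lambda$ and put $y=c\cdot\tau$. The vector $c$ has two different entries, since otherwise $y$ would be a nonzero multiple of $t$.

Call $(y(k),\sigma_k)$ the *type* of the tick $k$. The integers $y(k)$ are bounded, so only finitely many types occur, say $N$.

Suppose that the $I_w$ are independent. Let $P_d=\operatorname{span}\{I_w:|w|\le d\}$. Let $Q_d$ be the subspace of those $F\in P_d$ for which $F(k+s)$, $0\le s\le1$, depends only on $s$ and the type of $k$. On each tick, $F$ is a polynomial in $s$ of degree at most $d$. Hence

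$$\dim Q_d\le N(d+1).\tag{8}$$

The identity $y(t)^j=j\int_0^tc_{\sigma(s)}y(s)^{j-1}ds$ shows that $1,y,\dots,y^d$ lie in $P_d$, and they clearly lie in $Q_d$. The function $y=\sum_ic_iI_i$ is continuous and nonconstant, so these powers are independent. Thus $\dim Q_N\ge N+1$.

For $F=\sum_wf_wI_w$ and $G=\sum_wg_wI_w$ in $Q_d$, define

$$H(t)=\int_0^t\big(F(s)+c_{\sigma(s)}G(s)\big)\,ds=\sum_{i,w}(f_w+c_ig_w)\,I_{iw}(t).$$

The linear map $(F,G)\mapsto H$ is injective, because the $I_{iw}$ are independent and $c$ has two different entries.

The increment $H(k+s)-H(k)$ depends only on $s$ and the type of $k$. Therefore $N$ linear conditions on $(F,G)$ make $H$ vanish at all integers, and then $H\in Q_{d+1}$. It follows that

$$\dim Q_{d+1}\ge2\dim Q_d-N .$$

By induction, $\dim Q_{N+j}\ge N+2^j$. For large $j$ this contradicts (8). ∎

**Theorem 11.** *For a regular clocked signal $\sigma$ on $m$ modes, the following statements are equivalent:*

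*a) every structured system with $m$ modes that has no nonaccessible vertex and no S-dilation is structurally controllable along $\sigma$;*

*b) every controllable realization with $m$ modes is controllable along $\sigma$ for all sufficiently small clock periods, with a threshold depending on the realization;*

*c) no nonzero integer combination of $\tau_1,\dots,\tau_m$ is bounded.*

*If $\sigma$ is balanced, c) says that $\alpha_1,\dots,\alpha_m$ are linearly independent over $\mathbb Q$.*

*Proof. Sufficiency of c):* Here $\Gamma_\sigma=\mathbb R^m$ and $\rho(J)=|J|$. Theorem 8 gives a). Lemmas 3, 6 and 4 give b).

*Necessity of c):* If c) fails, Lemmas 9 and 10 give a depth $d$ such that no realization of $\mathcal T_d$ is controllable along $\sigma$. This contradicts a). It also contradicts b), applied to $\mathcal T_d$ with unit weights.

The last assertion follows from Remark 1. ∎

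The graph conditions in a) are necessary along any signal, since they are necessary for structural controllability. So a) says precisely that the colored criterion is necessary and sufficient along $\sigma$.

**Remark 2.** Regularity cannot be dropped. The signal $12\,12^2\,12^3\cdots$ has $\Lambda=0$, because $\tau_1$ is unbounded but $o(t)$.

On either part of the $j$th run $12^j$, the function $I_w$ is a polynomial of degree at most $2|w|$ in $j$ and the local time. Indeed, each further letter costs one integration and one summation over the earlier runs. Hence $\dim P_d=O(d^2)$, which is less than $2^d$ for large $d$. By Lemma 9, statement a) fails.

### 3.3. Optimality and Computation Complexity of the Criterion

The next theorem shows that the weight (4) cannot be increased on any set of colors.

**Theorem 12.** *Fix a positive duty vector $\alpha$, and let $f$ assign a nonnegative integer to each subset of $M$. Suppose that every structured system with no nonaccessible vertex and with*

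$$\sum_{v\in\mathcal X}f\big(J(v,S)\big)+\sum_{v\in\mathcal U}|J(v,S)|\ge|S|\qquad\text{for all }S\subseteq\mathcal X\tag{9}$$

*is structurally controllable along every balanced signal with duty vector $\alpha$. Then*

$$f(J)\le\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\alpha_i:i\in J\}$$

*for every nonempty $J\subseteq M$.*

*Proof.* Let $\kappa$ be this dimension, and suppose that $f(J)\ge\kappa+1$.

*The graph.* Take layers $\mathcal X_1,\dots,\mathcal X_d$ with $|\mathcal X_j|=(\kappa+1)^{j-1}$. A single input feeds $\mathcal X_1$ by one edge with a color in $J$. Join every vertex of $\mathcal X_j$ to every vertex of $\mathcal X_{j+1}$ in every color of $J$.

All vertices are accessible. If $S$ meets $\mathcal X_1$, the input contributes $1$ to (9). If $S$ meets $\mathcal X_{j+1}$, the layer $\mathcal X_j$ contributes at least $|\mathcal X_{j+1}|$. So (9) holds.

*The signal.* The positive vector $\alpha_J=(\alpha_i)_{i\in J}$ lies in a rational subspace of $\mathbb R^J$ of dimension $\kappa$. Choose a basis of this subspace consisting of positive vectors whose open cone contains $\alpha_J$. Perturb it to a rational basis with the same properties, and clear denominators. This gives words $\beta_1,\dots,\beta_\kappa$ over $J$ and numbers $\theta_l>0$ with

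$$\alpha_J=\sum_l\theta_l[\beta_l].$$

Add the one-letter words $i\notin J$, with coefficients $\alpha_i$.

Give the $j$th copy of a word with coefficient $\theta$ the stamp $j/\theta$. Concatenate all copies in the order of their stamps, breaking ties arbitrarily. The copies with stamp at most $T$ have total letter count $T\alpha+O(1)$. So the resulting signal $\sigma$ is balanced with duty vector $\alpha$, and it does not depend on $d$.

*The rank.* Fix any realization and put $h=1$. The modes outside $J$ have zero matrices. By (3), for every prefix $w$ of $\sigma$, the columns of $C_w$ have the form $E_{\beta_{l_1}}\cdots E_{\beta_{l_k}}\xi$ with

$$\xi\in Z:=\sum_l\operatorname{Im}C_{\beta_l}.$$

There is one input and $A_i^d=0$, so $\operatorname{rank}K_i\le d$. Hence $\dim Z\le Ld$, where $L=\sum_l|\beta_l|$.

Each matrix $D_l=E_{\beta_l}-I$ maps every layer into later layers, so any product of $d$ of them vanishes. The columns of $C_w$ therefore lie in the sum of the spaces $D_{l_1}\cdots D_{l_k}Z$ with $0\le k<d$. Consequently

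$$\operatorname{rank}C_w\le Ld^2\kappa^{d-1}.$$

For large $d$ this is less than $(\kappa+1)^{d-1}\le n$. By Lemma 4, the system is not structurally controllable along $\sigma$, a contradiction. ∎

**Remark 3.** The same count with a single word applies to $\mathcal T_d$ along any clocked signal of period $L$. The reachable subspace then has dimension at most $Ld^2$ at every time, while $n\ge m^d$.

Given a basis of $\Lambda$, the conditions of Theorem 8 can be checked in polynomial time. Condition i) is a graph search. By Step 1 of Lemma 7, condition ii) asks for $n$ edges with distinct heads whose vectors are independent. These vectors have rational coordinates in a rational basis of $\Gamma_\sigma$, so this is a matroid intersection problem (Edmonds, 1970).

A digital modulator cannot hold an irrational duty ratio. When $n$ is known, Lemma 5 supplies an explicit finite substitute. For two modes and positive integers $a_1,a_2,\dots$, the *standard words* (Lothaire, 2002) are

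$$s_{-1}=1,\qquad s_0=2,\qquad s_j=s_{j-1}^{a_j}s_{j-2}.$$

**Corollary 13.** *Every structurally controllable system with two modes and $n$ states is structurally controllable along any clocked signal that has $s_{2n}$ as a block.*

*Proof.* Induction shows that $s_js_{j-1}$ and $s_{j-1}s_j$ differ only in their last two letters, and that $\det([s_j],[s_{j+1}])=\pm1$.

Let $j\ge2$. Then $|s_{j-1}|\ge2$, so $s_{j-1}s_j$ begins with $s_j$. The word $s_{j+2}$ begins with

$$s_{j+1}s_j=s_j^{a_{j+1}}s_{j-1}s_j,$$

and hence also with $s_js_j$. So Lemma 5 applies to any controllable realization, with $z=s_j$, $z'=s_{j+2}$ and $\Gamma=\mathbb R^2$.

Since $C_{s_2}\ne0$, it follows that $C_{s_{2n}}$ has rank $n$ over $\mathbb R((h))$. It therefore has rank $n$ for small real $h>0$, and Lemma 4 applies. ∎

When all $a_j=1$, the length of $s_{2n}$ is the Fibonacci number $F_{2n+2}$.

### 3.4. Illustrative Examples

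**Pulse-width and sigma–delta modulation.** Consider the system

$$\text{mode 1: }\ \dot x_1=\lambda_1u,\ \ \dot x_3=\lambda_3x_2;\qquad\quad \text{mode 2: }\ \dot x_2=\lambda_2x_1,\ \ \dot x_4=\lambda_4x_2,$$

with all other derivatives zero. It has no nonaccessible vertex and no S-dilation, so it is structurally controllable. Nonzero weights can be scaled to $1$.

Let a pulse-width modulator alternate mode 1 for a time $a$ with mode 2 for a time $b$. Over one period, the increments of $x_2$, $x_3$ and $x_4$ are $bx_1$, $ax_2$ and $bx_2+b^2x_1/2$, with the states evaluated at the start of mode 2. Hence

$$\frac{x_4}{b}-\frac{x_3}{a}-\frac{x_2}{2}$$

has the same value at the start of every period. The system is uncontrollable along this signal for all $a,b>0$ and all weights.

A sigma–delta modulator with duty ratio $\theta\in(0,1)$ sets $\sigma_k=1$ when $\lfloor(k+1)\theta\rfloor>\lfloor k\theta\rfloor$, and $\sigma_k=2$ otherwise. This signal is balanced with $\alpha=(\theta,1-\theta)$. If $\theta$ is irrational, Theorem 11 makes the above system structurally controllable along it, and likewise every other structurally controllable system with two modes.

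**An intermediate case.** Let $m=3$ and $\alpha=(\tfrac12,\theta,\tfrac12-\theta)$, with $\theta\in(0,\tfrac12)$ irrational. Then $\rho(J)=\min\{|J|,2\}$.

Consider a tree rooted at the input, in which each vertex has at most two outgoing edges and these have different colors. By Theorem 8 it is structurally controllable along every balanced signal with duty vector $\alpha$, although each branching is a dilation. Along each such signal, the complete ternary tree $\mathcal T_d$ is uncontrollable for large $d$.

**Two aperiodic signals with rational duty ratios.** The Thue–Morse word is a concatenation of the blocks $12$ and $21$. So $(1,-1)\in\Lambda$, and it does not preserve the colored criterion.

The period-doubling word is the fixed point of $\varphi:1\mapsto12,\ 2\mapsto11$. It is repetitive, with letter frequencies $(\tfrac23,\tfrac13)$, so $\Lambda$ consists of multiples of $c=(1,-2)$. We have $c\cdot[\varphi(v)]=-c\cdot[v]$. If $v$ is a prefix, then so is $\varphi^2(v)1$, and

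$$c\cdot[\varphi^2(v)1]=c\cdot[v]+1.$$

Thus $\Lambda=0$, and this word does preserve the colored criterion.

**Theorem 8 is not a necessary condition.** In the first example, delete $x_1$ and let $\dot x_2=u$ in mode 1. Along $1212\cdots$, the set $\{x_3,x_4\}$ is a $\sigma$-dilation. Yet the first tick reaches $\operatorname{span}\{e_2,e_3\}$, the second carries $e_2$ to $e_2+e_4$, and the third supplies $e_2$ again. So the system is controllable along this signal.

## 4. Conclusions and Future Work

Along a balanced or repetitive clocked signal, the colors leaving a state vertex can be counted by a rank function that depends only on the signal. For balanced signals this is the rational rank of the duty ratios, and it is the largest integer count valid for all signals with those ratios. The colored union graph criterion survives for all systems exactly when the set of all modes has full rank.

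Three questions remain open here. The first is a necessary and sufficient condition for one given graph along one given signal. For finite mode sequences, Zhang, Xia and Wang (2024) show that the analogous problem is at least as hard as structural target controllability. The second is whether the exponential length in Corollary 13 can be replaced by a polynomial one. The third is an explicit counterpart of Theorem 11 for signals that are not regular, where Remark 2 shows that further obstructions appear.

## References

Berthé, V., Goulet-Ouellet, H., Nyberg-Brodda, C.-F., Perrin, D., Petersen, K. (2024). Density of group languages in shift spaces. arXiv:2403.17892.

Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics* 65, 163–178.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 69–87.

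Ezzine, J., Haddad, A. H. (1989). Controllability and observability of hybrid systems. *International Journal of Control* 49, 2045–2055.

Furstenberg, H. (1981). *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press.

Lin, C.-T. (1974). Structural controllability. *IEEE Transactions on Automatic Control* 19, 201–208.

Liu, X., Lin, H., Chen, B. M. (2013). Structural controllability of switched linear systems. *Automatica* 49, 3531–3537. arXiv:1106.1703.

Lothaire, M. (2002). *Algebraic Combinatorics on Words*. Cambridge University Press.

Mason, P., Girard, A. (2025). Controllable sequences of minimal length for discrete-time switched linear control systems. arXiv:2507.04731.

Murota, K. (2000). *Matrices and Matroids for Systems Analysis*. Springer.

Pequito, S., Pappas, G. J. (2017). Structural minimum controllability problem for switched linear continuous-time systems. *Automatica* 78, 216–222.

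Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics* 13, 83–89.

Reinschke, K. J. (1988). *Multivariable Control: A Graph-Theoretic Approach*. Springer.

Sun, Z., Ge, S. S., Lee, T. H. (2002). Controllability and reachability criteria for switched linear systems. *Automatica* 38, 775–786.

Xie, G., Wang, L. (2003). Controllability and stabilizability of switched linear-systems. *Systems & Control Letters* 48, 135–155.

Zhang, Y., Xia, Y., Li, A. (2025). Generalized cactus and structural controllability of switched linear continuous-time systems. *IEEE Transactions on Automatic Control*.

Zhang, Y., Xia, Y., Wang, L. (2024). On the reachability and controllability of temporal continuous-time linear networks: A generic analysis. *Automatica*.
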